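# How Many Vertex Splits Does Semi-Federated Scheduling Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-federated scheduling runs a DAG task with capacity requirement $\gamma=x+\epsilon$ on $x$ dedicated processors and a container that acts as a processor of speed $\epsilon<1$. A DAG with $N$ vertices, workload $C$ and critical path length $L$ then finishes within $L+(C-L)/\gamma$, at the price of up to $N$ vertex splits. We show how far this price can be lowered with the same capacity and the same bound, counting each interruption or migration of a vertex as a split. We give an online dispatcher with at most $\lfloor N/(x+1)\rfloor$ splits. For $\epsilon\le 1/2$, no deterministic online dispatcher does better, even if it is told $C$ and $L$. If the DAG is known in advance, $\lceil 2N/\gamma^2\rceil$ splits suffice, and this order is optimal for every fixed $\epsilon\in(0,1)$. For $\epsilon=1/2$ and $x\ge2$ we determine the offline optimum exactly.

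## I. Introduction

Parallel real-time tasks rarely need a whole number of processors. By Graham's bound [2], capacity $\gamma=(C-L)/(D-L)$ is enough for a DAG task with deadline $D$, and federated scheduling [3] rounds this number up. Jiang, Guan, Long and Yi [1] avoid the rounding with *semi-federated scheduling*. For $\gamma=x+\epsilon$, they give the task $x$ dedicated processors and serve the fraction $\epsilon$ through a *container* on a shared processor.

However, the saved capacity is paid for at runtime. The container behaves like a slow processor, so a vertex started there may have to be split and finished elsewhere. The dispatcher of [1] makes at most $N$ splits with one container and $2N$ with two [1, Theorems 3 and 4]. To our knowledge, no smaller bound and no lower bound have been published.

In this work we determine how many splits are needed. The main difficulty is that the response time bound has no slack. A dispatcher that avoids a split by leaving the container idle must recover the lost capacity elsewhere. We proceed in three steps.

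First, we prove lower bounds. Every non-integer $\gamma$ requires a number of splits linear in $N$, even offline. Schedules that obey the work-conserving rules of [1] can require about $N/2$ splits for every $x$.

Second, we give an online dispatcher for one container with at most $M=\lfloor N/(x+1)\rfloor$ splits. This equals the online lower bound when $\epsilon\le1/2$. A second dispatcher handles $p\le x$ containers with at most $p\lfloor N/(x-p+1)\rfloor$ splits, and fixes the length of every piece before it starts.

Finally, we show that knowing the DAG saves another factor of order $\gamma$. For one container and $x\ge2$, we construct a schedule with at most $\lceil\kappa M/\gamma\rceil$ splits, where $\kappa=\max\{1,2-2\epsilon\}$. For $\epsilon\le1/2$, the offline lower bound is $\lceil2\epsilon M/\gamma\rceil$. The two coincide at $\epsilon=1/2$.

Table I evaluates the bounds at the largest DAG size in the experiments of [1].

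**Table I.** Worst-case number of splits for $N=250$ and one container.

| $\gamma$ | 2.5 | 4.5 | 8.5 | 16.5 |
|---|---|---|---|---|
| Bound of [1] | 250 | 250 | 250 | 250 |
| Online with fixed piece lengths (upper bound) | 125 | 62 | 31 | 15 |
| Online optimum | 83 | 50 | 27 | 14 |
| Offline optimum | 34 | 12 | 4 | 1 |

## II. Preliminary

### A. Task Model

We consider one release, at time $0$, of a DAG with at most $N$ vertices. Vertex $v$ has WCET $c(v)>0$. The sum of all WCETs is $C$, and the largest sum along a path is $L$. A vertex is *eligible* once all its predecessors have finished. Every vertex executes for exactly its WCET; an early completion is padded.

A *piece* of a vertex is a maximal time interval in which it runs on one processor. A vertex with $j$ pieces has $j-1$ *splits*. The response time $R$ is the finishing time of the last vertex.

An *online dispatcher* is a deterministic algorithm that learns of a vertex and its WCET only when the vertex becomes eligible. It sees nothing of the later vertices or of the edges leading to them. An *offline schedule* may depend on the whole DAG.

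### B. Semi-Federated Scheduling

The platform has $x\ge1$ dedicated processors of speed $1$, and containers of total speed $\epsilon\in(0,1)$. **There is one container unless stated otherwise.** The word *processor* covers both kinds. Let

$$\gamma=x+\epsilon,\qquad M=\left\lfloor\frac{N}{x+1}\right\rfloor,\qquad B=L+\frac{C-L}{\gamma}.$$

A schedule is *timely* if $R\le B$. With the capacity $\gamma=(C-L)/(D-L)$ granted in [1], this means $R\le D$.

In [1], an interval of length $\ell$ in a container of speed $\delta$ is realized as a job with WCET $\delta\ell$ and relative deadline $\ell$ on a shared processor. Our schedules can be realized in the same way, so the load on the shared processors does not change. All our results concern this abstraction. We do not count preemptions of a container by other tasks, and a container never exceeds its speed.

If one piece is served by several consecutive container jobs, [1] counts each renewal as a further split. Only Theorem 3 and the statements derived from it depend on our not counting renewals. Theorems 1, 2, 4 and 5 hold under both counts.

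### C. Idle Capacity and Deficits

Fix a schedule. Let $e_v$ be the time at which $v$ becomes eligible and $f_v$ its finishing time. We call $[e_v,f_v]$ the *lifetime* of $v$. The *idle capacity* of an interval is the integral over it of the total speed of the idle processors.

**Definition 1 (Deficit).** Let $I(v)$ be the idle capacity of the lifetime of $v$. The *deficit* of $v$ is

$$d(v)=I(v)-(\gamma-1)c(v).$$

While $v$ runs on a dedicated processor, idle capacity accrues at rate at most $\gamma-1$. A positive deficit can therefore arise only from waiting or from running in a container. The next lemma is Graham's path argument [2].

**Lemma 1.** *In every schedule there is a path $\pi$ whose lifetimes partition $[0,R]$, up to endpoints. It satisfies*

$$\gamma(R-B)\le\sum_{v\in\pi}d(v).$$

*Proof.* Start at a vertex that finishes last, and repeatedly pass to a predecessor that finishes last. The lifetimes on the resulting path partition $[0,R]$, so $\sum_{v\in\pi}I(v)=\gamma R-C$. The inequality follows from $\sum_{v\in\pi}c(v)\le L$ and $\gamma B=C+(\gamma-1)L$. ∎

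## III. Lower Bounds on the Number of Splits

A *stage* is a set of independent vertices. Stages are *in series* if every vertex of a stage precedes every vertex of the next.

### A. Work-Conserving Schedules

A schedule is work-conserving in the sense of [1] if no processor idles while an eligible vertex waits, and the busy processors are always the fastest ones. Such schedules gain little from a large $x$.

**Property 1.** *For every $q\ge1$ there is a DAG with $2q+x-1$ vertices on which every work-conserving schedule has at least $q$ splits.*

*Proof.* Put $q$ stages in series, each with two vertices of WCET $1$ and $\beta$, where $1<\beta<1/\epsilon$. Add $x-1$ isolated vertices long enough to outlast all stages. Every stage begins with all $x+1$ processors busy.

Suppose no vertex changes processor strictly inside some stage. Then one of its two vertices finishes on a dedicated processor strictly before the other. At that moment $x$ eligible vertices remain, so the one in the container must move. This is a contradiction. ∎

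### B. A Single Stage

The remaining lower bounds do not assume work conservation. Define

$$k=\left\lceil\frac{\epsilon}{1-\epsilon}\right\rceil,\qquad \theta=1-k(1-\epsilon),\qquad n=k(x+1).$$

Since $\epsilon/(1-\epsilon)\le k<1/(1-\epsilon)$, we have $k/\epsilon\ge k+1$ and $\theta>0$. If $\epsilon\le1/2$, then $k=1$, $\theta=\epsilon$ and $n=x+1$. For a stage of $n$ unit vertices, the bound $B$ equals

$$b=1+\frac{n-1}{\gamma}=k+1-\frac{\theta}{\gamma}. \tag{1}$$

**Lemma 2.** *Consider a schedule of a stage of $n$ unit vertices with $\sigma$ splits.*

*(i) Its length is at least $k+1-\sigma$.*

*(ii) If $\epsilon\le1/2$, its length is at least $2-\sigma/2$. This holds for any number of containers.*

*Proof.* (i) The length is always at least $n/\gamma>k$, which settles $\sigma\ge1$. If $\sigma=0$, then some dedicated processor receives at least $k+1$ vertices or the container receives at least $k$. Either case takes time at least $k+1$.

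(ii) The length $R$ is at least $1$, so we may assume $\sigma\le1$ and $R<2$. The unsplit vertices then lie on distinct dedicated processors. Hence $\sigma=1$, and each dedicated processor has time at most $R-1$ left for the split vertex.

The two pieces of that vertex cannot both lie in containers, as this takes time at least $2$. If both lie on dedicated processors, then $1\le2(R-1)$. If exactly one does, and its length is $\ell\le R-1$, then

$$1\le\ell+\frac{R-\ell}{2}\le R-\frac12 .$$

In both cases $R\ge3/2$. ∎

### C. Online Dispatchers

An unsplit stage exceeds its bound only slightly. An online dispatcher cannot afford even this, because the rest of the DAG may give it no chance to catch up.

**Theorem 1.** *Suppose an online dispatcher is told $C$ and $L$ and is timely on every DAG. For every $N$, it makes at least $\lfloor N/n\rfloor$ splits on some DAG with at most $N$ vertices. For $\epsilon\le1/2$ this number is $M$, and the bound holds for any number of containers.*

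*Proof.* Let $q=\lfloor N/n\rfloor\ge1$ and choose $\rho>1+b\gamma/\theta$. Put $q$ stages in series, where stage $j$ has $n$ vertices of WCET $\rho^j$. Then $L=\sum_{j}\rho^j$, $C=nL$ and $B=bL$. Let $F_j$ be the time at which the dispatcher finishes stage $j$. We claim that

$$F_j\le b\sum_{i\le j}\rho^i. \tag{2}$$

For $j=q$ this is timeliness. For $j<q$, let $L'=\sum_{i>j}\rho^i$, take an integer $r\ge n$, and set $\mu=(n-1)L'/r$. Replace all stages after stage $j$ by a single vertex of WCET $L'-\mu$, followed by a stage of $r+1$ vertices of WCET $\mu$.

The new tail has workload $nL'$ and critical path length $L'$. Thus $C$ and $L$ are unchanged, and the dispatcher behaves as before until $F_j$. The new tail needs time at least

$$L'-\mu+\frac{(r+1)\mu}{\gamma}\ge bL'-\mu .$$

Timeliness on the new DAG gives $F_j+bL'-\mu\le bL$. Letting $r\to\infty$ proves (2).

By (1), (2) and the choice of $\rho$,

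$$F_j\le\rho^j\left(b+\frac{b}{\rho-1}\right)<(k+1)\rho^j .$$

By Lemma 2, stage $j$ contains a split. This holds for each of the $q$ stages. ∎

### D. Offline Schedules

When all stages have the same size, time gained in one stage can be spent in others. This gives a smaller bound, which holds even offline.

**Theorem 2.** *For every $N$ there is a DAG with at most $N$ vertices on which every timely schedule has at least*

$$\left\lceil\frac{\theta}{\gamma}\left\lfloor\frac Nn\right\rfloor\right\rceil$$

*splits. For $\epsilon\le1/2$ the bound improves to $\lceil2\epsilon M/\gamma\rceil$, for any number of containers.*

*Proof.* Put $q=\lfloor N/n\rfloor$ stages of $n$ unit vertices in series. By (1), $B=q(k+1)-q\theta/\gamma$. By Lemma 2(i), a schedule with $\sigma$ splits has $R\ge q(k+1)-\sigma$. So timeliness requires $\sigma\ge q\theta/\gamma$.

For $\epsilon\le1/2$ we have $B=2M-\epsilon M/\gamma$, while Lemma 2(ii) gives $R\ge2M-\sigma/2$. ∎

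## IV. Runtime Dispatchers with Few Splits

Our dispatchers may *book* work on a processor by appending it to that processor's list. Each processor executes its list in order and without gaps. Its *horizon* at time $t$ is the time at which its current list ends, or $t$ if it is free. A processor is therefore certain to be busy until its horizon.

Both dispatchers use the same observation. If the horizons are far apart, a waiting vertex will later run alongside another vertex, which makes up for an idle container. If they are close together, many vertices finish at about the same time, and a split can be charged to them.

### A. The First Dispatcher: One Container

Algorithm 1 is invoked at time $0$ and at every time at which some vertex finishes. All newly eligible vertices are first added to a set $Q$ of unassigned vertices. The variable $H$ is the earliest time at which the vertex in the container may move.

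> **Algorithm 1** (invoked at time $t$).
>
> 1. While $Q\neq\emptyset$ and a dedicated processor is free, remove a vertex from $Q$ and start it there.
> 2. If the container is occupied, a dedicated processor is free and $t\ge H$, move the container's vertex to that processor.
> 3. While $Q\ne\emptyset$ and the container is empty, remove a vertex $v$ from $Q$. Let $h^-$ and $h^+$ be the smallest and largest dedicated horizons, and let $z=\epsilon(h^--t)$.
>    - (a) If $z\le\min\{c(v),\,h^+-h^-\}$, book $v$ on a dedicated processor with horizon $h^-$.
>    - (b) Otherwise start $v$ in the container and set $H=h^+$.

For example, let $\gamma=2.5$ and take three independent vertices with WCETs $4,1,1$, in this order. The third is booked behind the second, and the container stays idle. With WCETs $1,1,1$, the third starts in the container and moves at time $1$.

**Lemma 3.** *Under Algorithm 1, $d(v)\le0$ for every vertex $v$.*

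*Proof.* If $Q$ is nonempty after an invocation, all processors are busy until the next one. So no idle capacity accrues while $v$ is in $Q$. Let $v$ leave $Q$ at time $t$. If it leaves in Step 1, it runs at once on a dedicated processor, and $d(v)\le0$. In Step 3 no dedicated processor is free, so $z>0$.

Suppose $v$ leaves in Step 3(a). During $[t,h^-]$ only the container can idle, which contributes at most $z$. Another dedicated processor is busy until $h^+\ge h^-+z$, and $c(v)\ge z$. The execution of $v$ therefore contributes at most $(\gamma-1)c(v)-z$, and $d(v)\le0$.

Suppose $v$ leaves in Step 3(b). Let it stay in the container until time $s$, completing work $y=\epsilon(s-t)$ there. If $s\le h^-$, no capacity is idle in $[t,s]$. Otherwise $c(v)\ge y>z$, so the test in Step 3(a) failed because $H-h^-<z$.

All dedicated processors are busy in $[t,h^-]$, and at least one is busy in $[h^-,H]$. A vertex finishes at $H$, so the algorithm is invoked then. If $s>H$, Step 2 ensures that all dedicated processors are busy in $[H,s)$. The idle capacity of $[t,s]$ is thus at most

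$$(x-1)(H-h^-)\le(\gamma-1)y .$$

The rest of $v$ runs at once on a dedicated processor and contributes at most $(\gamma-1)(c(v)-y)$. Again $d(v)\le0$. ∎

**Theorem 3.** *With one container, Algorithm 1 is timely and makes at most $M$ splits. For $\epsilon\le1/2$ this is optimal among online dispatchers.*

*Proof.* Timeliness follows from Lemmas 1 and 3. Only Step 2 makes splits. Suppose it does so at times $s_1<\dots<s_\sigma$, with $\sigma\ge1$, and let the vertex moved at $s_j$ have entered the container at $t_j$.

At $t_j$, all $x$ dedicated processors are running vertices that finish by the value of $H$ set at that time. So at least $x$ vertices finish in $(t_j,s_j]$.

When Step 2 applies, $Q$ is empty because of Step 1. Hence $t_{j+1}$ is an invocation time strictly after $s_j$, and some vertex finishes at $t_{j+1}$. Finally, the last moved vertex finishes after $s_\sigma$. All these completions are distinct, so

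$$N\ge\sigma x+(\sigma-1)+1=\sigma(x+1).$$

Optimality follows from Theorem 1. ∎

### B. The Second Dispatcher: Several Containers

Algorithm 1 does not know in advance when a container piece will end. It only knows that a move happens at a completion on a dedicated processor, so the container job may have to be renewed at such completions. The second dispatcher needs no renewals. It also allows $p$ containers, $1\le p\le x$, with any speeds $\delta_1,\dots,\delta_p$ of sum $\epsilon$.

> **Algorithm 2** (invoked for each vertex $v$ when it becomes eligible).
>
> Let $h_1\le\dots\le h_x$ be the dedicated horizons and $g_1,\dots,g_p$ the container horizons. Let $H=h_{x-p+1}$ and $z=\max_j\delta_j\max\{h_1-g_j,0\}$.
>
> 1. If $c(v)\le z$, book $v$ on the container where it finishes earliest.
> 2. Otherwise, if $H-h_1\ge z$, book $v$ on the dedicated processor with horizon $h_1$.
> 3. Otherwise, choose a container $j$ that attains $z$. Book $v$ there from $g_j$ until it finishes or time $H$ is reached. Book any remainder on the dedicated processor with horizon $H$.

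**Theorem 4.** *With $p\le x$ containers, Algorithm 2 is timely and makes at most $p\lfloor N/(x-p+1)\rfloor$ splits.*

*Proof.* By Lemma 1, timeliness follows once we show $d(v)\le0$ in each case.

In Case 1, $f_v\le h_1$, so no dedicated processor idles in the lifetime of $v$. Nor does the container of $v$. Every other container $j$ satisfies $g_j+c(v)/\delta_j\ge f_v$ and contributes at most $c(v)$. Thus $I(v)\le(p-1)c(v)\le(\gamma-1)c(v)$.

In Case 2, the idle capacity of $[e_v,h_1]$ is at most $pz$. If $z>0$, then $p$ other dedicated processors are busy during the first $z$ time units of the execution of $v$. The execution therefore contributes at most $(\gamma-1)c(v)-pz$.

In Case 3, $v$ completes work $y\ge z$ in its container. Until $h_1$ only the other containers can idle, contributing at most $(p-1)z$. At least $p$ dedicated processors are busy in $[h_1,H]$, so this interval contributes at most $(\gamma-p)z$. The sum is at most $(\gamma-1)y$. The remainder of $v$ contributes at most $(\gamma-1)(c(v)-y)$.

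To count the splits, fix a container $j$ and associate with each split in it the interval $[h_1,H]$ of that invocation. Case 3 implies $z>0$, so $h_1>g_j\ge e_v$. Hence the $x-p+1$ smallest dedicated horizons are finishing times of distinct vertices, and they lie in this interval. The split raises $g_j$ to $H$, so the intervals associated with container $j$ are disjoint. There are at most $\lfloor N/(x-p+1)\rfloor$ of them. ∎

Under the count used in [1], Theorem 4 replaces $N$ by $\lfloor N/x\rfloor$ for one container. For two containers and $x\ge2$, it replaces $2N$ by $2\lfloor N/(x-1)\rfloor$.

## V. Scheduling a Known DAG

In this section there is one container, $x\ge2$, and $\kappa=\max\{1,2-2\epsilon\}$. We start from a schedule without splits. By Lemma 1, a deficit $d$ costs only $d/\gamma$ time units. We show that one split recovers $d/\kappa$ time units, so it is enough to repair a fraction $\kappa/\gamma$ of the deficits.

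### A. A Schedule without Splits

The *base schedule* books each vertex, as soon as it becomes eligible, on the processor where it finishes earliest. Ties are broken arbitrarily. This rule has an immediate consequence.

**Property 2.** *For every vertex $v$, a processor of speed $\delta$ is busy at all times in $[e_v,f_v-c(v)/\delta)$. The processor of $v$ is busy throughout the lifetime of $v$.*

Let $a(v)$ be the time for which $v$ runs while all other processors idle. Once $v$ runs alone, all other lists are empty and nothing becomes eligible before $f_v$. So $v$ runs alone exactly during the last $a(v)$ time units of its execution. Property 2 with $\delta=1$ gives $a(v)\le c(v)$.

**Lemma 4.** *Let $d(v)>0$ in the base schedule. Then:*

*(i) $d(v)\le(1-\epsilon)a(v)$.*

*(ii) If $v$ starts on a dedicated processor at time $s$, then $d(v)\le\epsilon(s-e_v)$.*

*(iii) At least $x+1$ vertices finish in $(e_v,f_v]$.*

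*Proof.* Write $c=c(v)$, $a=a(v)$ and $s=f_v-c$. By Property 2, all dedicated processors are busy in $[e_v,s)$. This proves (ii). For (i), we show that

$$I(v)\le(x-1)c+a, \tag{3}$$

which gives $d(v)\le a-\epsilon c\le(1-\epsilon)a$.

If $v$ runs in the container, capacity is idle only in $[s,f_v]$. Its amount is at most $xa+(x-1)(c-a)$, which is (3).

Suppose $v$ runs on a dedicated processor. Let $g$ be the container's horizon when $v$ is booked. We have $g<s$, since otherwise nothing idles in $[e_v,s)$ and $d(v)\le0$. Let $y$ be the work done by the container in $[g,f_v]$. The booking rule gives $g+c/\epsilon\ge f_v$, so the container contributes

$$\epsilon(f_v-g)-y\le c-y$$

to $I(v)$. Let $u$ be the time in $[s,f_v]$ during which exactly two processors are busy, namely the container and the processor of $v$. The dedicated processors contribute at most

$$(x-1)(a+u)+(x-2)(c-a-u)=(x-2)c+a+u .$$

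So (3) follows if $u\le y$.

Consider a vertex $w$ that runs in the container during $(g,f_v)$, and let $r=\max\{f_w-f_v,0\}$. It starts no earlier than $g$, so it contributes $c(w)-\epsilon r>0$ to $y$. By Property 2, all $x\ge2$ dedicated processors are busy in $[e_w,f_w-c(w))$. Hence $w$ contributes at most $\max\{c(w)-r,0\}$ to $u$. Summing over $w$ gives $u\le y$ and proves (i).

For (iii), note that $s>e_v$. This follows from (ii) if $v$ is on a dedicated processor, and from $f_v-e_v\ge c/\epsilon$ otherwise. Just after $e_v$, the dedicated processors therefore run $x$ vertices other than $v$. These finish before $f_v$, because $a>0$ by (i). Together with $v$, they are $x+1$ vertices. ∎

### B. Recovering Time with One Split

The idea is visible on $x+1$ unit vertices. Interrupting one of them at time $1/2$ lets the waiting vertex start, and all finish at $3/2$ instead of $2$. This is in the spirit of McNaughton's wrap-around rule [4]. The next lemma does the same in the presence of arbitrary precedence constraints.

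**Lemma 5.** *Let $d(v)>0$ in the base schedule. With at most one split, the work done in $[e_v,f_v]$ can be completed at least $d(v)/\kappa$ earlier, without changing the schedule before $e_v$.*

*Proof.* Write $a=a(v)$ and disregard everything after $f_v$. If $v$ runs in the container, move it to a dedicated processor at $f_v-a$. This saves $(1-\epsilon)a\ge d(v)\ge d(v)/\kappa$.

Otherwise $v$ starts at time $s$ on a dedicated processor $P$. Let

$$\tau=\min\{a/2,\ s-e_v\},\qquad t_0=s-\tau .$$

Lemma 4 gives $\tau\ge d(v)/\kappa$. Take another dedicated processor $P'$. Both $P$ and $P'$ are busy throughout $[t_0,s)$. We will run their work in this interval on one of them, and start $v$ at $t_0$ on the other.

*Construction.* Remove $v$, and cut the executions on $P$ and $P'$ at $t_0$ and $s$. Call the parts on $P$ and $P'$ inside $[t_0,s]$ *inner*. All other parts, including the uncut executions on the remaining processors, are *outer*.

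Number the inner parts $[\alpha_j,\beta_j]$, $j=1,\dots,J$, so that $\beta_1\le\dots\le\beta_J=s$ and part $J$ belongs to $P'$. Set $\beta_0=t_0$. Each $\alpha_j$ is either $t_0$ or the end of an earlier inner part, so $\alpha_j\le\beta_{j-1}$. Define

$$\Delta_j=\sum_{i=1}^{j}(\beta_{i-1}-\alpha_i).$$

The inner parts have total length $2\tau$. Therefore $0=\Delta_0\le\Delta_1\le\dots\le\Delta_J=\tau$.

Let $X\in\{P,P'\}$ be the processor of part $1$, and let $Y$ be the other. The new schedule is as follows.

- Inner part $j$ runs on $X$ during $[\beta_{j-1}+\Delta_{j-1},\,\beta_j+\Delta_j]$. This interval has length $\beta_j-\alpha_j$.
- An outer part that started at $t$ is delayed by $0$ if $t<t_0$, by $\Delta_j$ if $\beta_{j-1}\le t<\beta_j$, and by $\tau$ if $t\ge s$. It keeps its processor, except that the parts on $P'$ from $s$ onwards run on $X$.
- Vertex $v$ runs on $Y$ during $[t_0,f_v-\tau]$.

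*Feasibility.* We check that if one part ended by the time another started, it still does.

- For two inner parts, this follows from the numbering.
- For two outer parts, it holds because the delay is nondecreasing in the start time.
- An outer part that ended by $\alpha_j$ started before $\beta_{j-1}$. Its delay is at most $\Delta_{j-1}$, so it ends by the new start of part $j$.
- An outer part that started at or after $\beta_j$ has delay at least $\Delta_j$. It starts no earlier than the new end of part $j$.

Thus all precedence constraints among these parts hold, and no vertex runs in parallel with itself. Two parts that now share a processor are either both inner or were disjoint in time before, so they do not overlap. The predecessors of $v$ finish by $e_v\le t_0$, and nothing else uses $Y$ after $t_0$.

*Splits.* The cut at $t_0$ on $X$ disappears, because part $1$ follows at once on $X$. The cut at $s$ on $P'$ disappears, because part $J$ ends on $X$ exactly when its continuation starts there. No vertex was cut at $s$ on $P$, where $v$ started. Only the cut at $t_0$ on $Y$ can remain.

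*Length.* All parts used to end by $f_v-a$, and now end by $f_v-a+\tau\le f_v-\tau$. Vertex $v$ ends at $f_v-\tau$. The saving is $\tau$. ∎

### C. Choosing the Splits

**Theorem 5.** *With one container and $x\ge2$, every DAG has a timely schedule with at most $\lceil\kappa M/\gamma\rceil$ splits, and such a schedule can be computed in polynomial time. For $\epsilon=1/2$ this bound is $\lceil M/\gamma\rceil$ and is optimal.*

*Proof.* Compute the base schedule and the path $\pi$ of Lemma 1. Let $q$ be the number of vertices of $\pi$ with positive deficit, and let $Z$ be the sum of their deficits. Then $R\le B+Z/\gamma$. The intervals $(e_v,f_v]$ on $\pi$ are disjoint, so Lemma 4(iii) gives $q\le M$.

Since $\kappa<\gamma$, we can select the $\lceil\kappa q/\gamma\rceil$ largest of these deficits. They sum to at least $\kappa Z/\gamma$. Apply Lemma 5 to the selected vertices, from the latest to the earliest. Each application leaves the earlier lifetimes on $\pi$ unchanged.

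For a selected vertex $v$ we have $a(v)>0$, so no vertex is partly executed at $f_v$. Everything after $f_v$ can therefore be moved earlier by the time saved. The total saving is at least $Z/\gamma$, and the resulting schedule is timely. All steps take polynomial time. Optimality for $\epsilon=1/2$ follows from Theorem 2. ∎

**Corollary 1.** *With one container and any $x\ge1$, every DAG has a timely schedule with at most $\lceil2N/\gamma^2\rceil$ splits. For fixed $\epsilon\in(0,1)$ and $N\ge n$, the optimal worst-case number of splits is $\Theta(N/\gamma)$ online and $\Theta(1+N/\gamma^2)$ offline. The constants depend only on $\epsilon$.*

*Proof.* For $x\ge2$, use Theorem 5 with $\kappa<2$ and $M\le N/\gamma$. For $x=1$, use Theorem 3 with $M\le2M/\gamma$. The online upper bound is Theorem 3. The lower bounds are Theorems 1 and 2, since $k$ and $\theta$ depend only on $\epsilon$. ∎

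In particular, one split is enough for every known DAG with at most $\gamma^2/2$ vertices.

## VI. Related Work

The closest work is [1], from which we take the platform, the containers and the target bound. Later research on DAG tasks includes reservation-based federated scheduling [5] and response time bounds that use several long paths [6]. These works aim at better schedulability. We keep the capacity and the bound fixed and minimize the splits.

Schedules that always occupy the fastest processors were analyzed by Jaffe [7] and by Funk, Goossens and Baruah [8]. Bender and Rabin [9] also consider a relaxed rule that tolerates an idle processor somewhat faster than a busy one, at the cost of a weaker bound. Our dispatchers relax work conservation without weakening the bound.

Another line of work compares restricted schedules with the optimal preemptive one. It covers a limited number of preemptions on identical processors [10], non-preemptive schedules on uniform processors [11], and precedence constraints on two identical processors [12]. Those results bound a ratio of schedule lengths. They do not count the splits needed to meet a bound in $C$ and $L$.

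The earliest-finish rule of our base schedule is classical, both for independent jobs [13] and in heuristics for DAGs [14].

## VII. Conclusions

For one container and fixed $\epsilon$, the $N$ splits of semi-federated scheduling can be reduced to order $N/\gamma$ online and order $1+N/\gamma^2$ offline, and no further. The online count is exact for $\epsilon\le1/2$. The offline count is exact for $\epsilon=1/2$ and $x\ge2$.

We have not determined the exact dependence on $\epsilon$ in the other cases. In particular, for $\epsilon<1/2$ the offline bounds have coefficients $2\epsilon$ and $2-2\epsilon$. It also remains open whether $O(1+N/\gamma^2)$ splits suffice with two containers.

## References

[1] X. Jiang, N. Guan, X. Long, and W. Yi, "Semi-federated scheduling of parallel real-time tasks on multiprocessors," arXiv:1705.03245, 2017.

[2] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM Journal on Applied Mathematics*, 1969.

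[3] J. Li, J.-J. Chen, K. Agrawal, C. Lu, C. Gill, and A. Saifullah, "Analysis of federated and global scheduling for parallel real-time tasks," in *ECRTS*, 2014.

[4] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, 1959.

[5] N. Ueter, G. von der Brüggen, J.-J. Chen, J. Li, and K. Agrawal, "Reservation-based federated scheduling for parallel real-time tasks," in *RTSS*, 2018.

[6] Q. He, N. Guan, M. Lv, X. Jiang, and W. Chang, "Bounding the response time of DAG tasks using long paths," in *RTSS*, 2022.

[7] J. M. Jaffe, "An analysis of preemptive multiprocessor job scheduling," *Mathematics of Operations Research*, 1980.

[8] S. Funk, J. Goossens, and S. Baruah, "On-line scheduling on uniform multiprocessors," in *RTSS*, 2001.

[9] M. A. Bender and M. O. Rabin, "Online scheduling of parallel programs on heterogeneous systems with applications to Cilk," *Theory of Computing Systems*, 2002.

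[10] O. Braun and G. Schmidt, "Parallel processor scheduling with limited number of preemptions," *SIAM Journal on Computing*, 2003.

[11] A. J. Soper and V. A. Strusevich, "Power of preemption on uniform parallel machines," in *APPROX/RANDOM*, 2014.

[12] E. G. Coffman, Jr. and M. R. Garey, "Proof of the 4/3 conjecture for preemptive vs. nonpreemptive two-processor scheduling," *Journal of the ACM*, 1993.

[13] Y. Cho and S. Sahni, "Bounds for list schedules on uniform processors," *SIAM Journal on Computing*, 1980.

[14] H. Topcuoglu, S. Hariri, and M.-Y. Wu, "Performance-effective and low-complexity task scheduling for heterogeneous computing," *IEEE Transactions on Parallel and Distributed Systems*, 2002.

## Appendix-A: The Best Coefficient without Migration

Consider any uniform platform with speeds $1=\delta_1\ge\dots\ge\delta_m>0$ and total speed $S_m$. Appendix-A of [1] treats schedules that never migrate a vertex and never idle a processor while a vertex waits. It proves $R\le(C+\lambda L)/S_m$ with $\lambda=S_m/\delta_m-1$. If deliberate idling is allowed, the best coefficient does not depend on the speeds. The upper bound below simply combines the classical earliest-finish argument [13] with Graham's path.

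**Theorem 6.** *On every uniform platform, the least $\lambda$ such that every DAG has a migration-free schedule with $R\le(C+\lambda L)/S_m$ is $m-1$. The base schedule attains it online and without splits.*

*Proof.* Property 2 holds on every uniform platform. In the lifetime of $v$, its own processor never idles, and each other processor contributes idle capacity at most $c(v)$. Summing along the path constructed in Lemma 1 gives $S_mR-C\le(m-1)L$.

For the lower bound, fix $\eta\in(0,1)$. Dirichlet's simultaneous approximation theorem states that, for any finitely many reals, some positive integer multiple of all of them lies within $\eta$ of integers. Apply it to the numbers $\delta_i/\delta_m\ge1$. We obtain $t>0$ and integers $n_i\ge1$ with $|\delta_it-n_i|\le\eta$ for all $i$.

Take a stage of $C=\sum_in_i-m+1$ unit vertices, so that $L=1$. Without migration, some processor $i$ executes at least $n_i$ of them. Hence $R\ge n_i/\delta_i\ge t-\eta/\delta_m$, and

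$$S_mR-C\ge m-1-\eta\left(m+\frac{S_m}{\delta_m}\right).$$

Letting $\eta\to0$ gives $\lambda\ge m-1$. ∎

On the semi-federated platform with one container, the resulting bound is $B+(1-\epsilon)L/\gamma$. The splits counted in this paper are the price of removing its last term.
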